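\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]

\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Lin}{\mathrm{L}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kb}[2]{\ket{#1}\!\bra{#2}}

\begin{document}

\title{\bf Invertible Quantum Operations\\ without Kraus Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of a theorem of Nayak and Sen: in finite
dimensions, a quantum operation that can be undone by another quantum
operation merely appends a fixed ancilla and applies a unitary
operator. On the support of the outputs, the inverse reverses the
unitary and discards the ancilla. The proof works from the definition
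of complete positivity and needs no representation theorem. One
product of $2 \times 2$ block matrices yields an identity from which
the ancilla, the unitary and the action of the inverse are all read
off.

We also record a short direct proof of the accompanying bound, that
perfect one-way encryption of $n$ qubits needs $2n$ bits of classical
key.
\end{abstract}

\section{Introduction}
\label{sec-intro}

A physical process acting on a finite dimensional quantum system is
described by a \emph{quantum operation}, that is, a completely
positive, trace preserving (CPTP) linear map. Such a map~$E$ is called
\emph{invertible} if some CPTP map~$D$ satisfies $DE(\rho) = \rho$ for
all input states~$\rho$. For example, we may place an ancilla in a
fixed state~$\omega$ next to the input and rotate the two together by
a unitary~$U$. Nayak and Sen~\cite[Theorem~2.1]{NS} proved that there
are no other examples.

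We give a simpler proof of their theorem (Theorem~\ref{thm-main}).
Let $D^*$ be the dual of~$D$. We first show that
\[
D^*(X)\, E(Y) \;=\; E(XY) \qquad \text{for all matrices } X, Y,
\]
using the fact that positive semi-definite matrices $A,B$ with
$\Tr(AB) = 0$ satisfy $AB = 0$. The ancilla is then $E(\kb{1}{1})$,
and the blocks of the unitary are the operators $D^*(\kb{i}{1})$,
restricted to the support of the ancilla. Checking this is a matter of
substituting into the identity.

The original proof follows the error-correction criterion of Knill and
Laflamme~\cite{KL}, as do the recent accounts in
Refs.~\cite{daSilva,LLYL}. It takes Kraus operators for both maps, uses
the unitary equivalence of Kraus representations to show that the
products $A_i^\dagger A_j$ of Kraus operators of~$E$ are scalars,
diagonalizes the matrix of these scalars, and assembles~$U$ from the
resulting new Kraus operators. One can shorten it by starting with
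trace-orthogonal Kraus operators, which moves the diagonalization to
the Choi matrix. A second route dilates the operations and shows that
the environment decouples from the input (see Ref.~\cite{SN} and
Ref.~\cite[Theorem~2.5.11]{HL}). A third appeals to Busch's more
general classification of stochastic isometries~\cite{Busch}.

The closest proof we know is that of Li and
Wang~\cite[Lemma~4 and Theorem~1]{LW}. By a positivity argument with
complementary projections, they show that every Kraus operator~$A$
of~$E$ satisfies $D^*(X) A = A X$. They then show that $A^\dagger B$
is a scalar for any two solutions $A,B$ of this equation, choose an
orthonormal basis of the solution space, and expand the Kraus
operators in this basis to find~$\omega$. Our first step is a
positivity argument of the same kind, applied to~$E$ itself. This
removes the Kraus representation, the commutant argument, the choice of
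basis and the expansion.

Each of these proofs thus rests on a representation or classification
theorem for the maps, and the ancilla has to be extracted from the
objects that theorem supplies. The proof below uses no such theorem,
quoted or reproved, and its ancilla is just a value of~$E$. This is
the sense in which it is simpler than all the proofs known to us.

The identity itself is not new. With a $*$-homomorphism in place
of~$D^*$, it is the description of correctable codes due to Choi,
Johnston and Kribs~\cite[Theorem~3]{CJK}, who derive it from the
diagonalized Knill--Laflamme conditions, and to Johnston and
Kribs~\cite{JK}. It also follows from the relation of Li and Wang.
Testing a map on $2 \times 2$ block matrices is the device behind
Choi's Schwarz inequality~\cite{Choi}, and building a tensor
factorization from the images of~$\kb{i}{1}$ is the textbook way to
classify representations of a matrix algebra. Our contribution is to
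obtain the identity directly from the definitions, and to deduce the
whole theorem from it.

Nayak and Sen apply their theorem to extend the key length bound of
Ambainis, Mosca, Tapp and de~Wolf~\cite{AMTW} to all perfect one-way
encryption schemes. Section~\ref{sec-encryption} contains a short
proof of this bound, independent of the rest of the note.

\section{Invertible quantum operations}
\label{sec-main}

We write $\Lin(\mathcal{H})$ for the linear operators on a Hilbert
space~$\mathcal{H}$, and $\ket{1}, \dots, \ket{p}$ for the standard
basis of~$\C^p$. Operators on a subspace are extended by zero to the
whole space. When $pr \le q$, we regard $\C^p \otimes \C^r$ as a
subspace of~$\C^q$.

We use two elementary facts. First, density matrices span
$\Lin(\C^p)$; consequently a positive map~$F$ satisfies
$F(X^\dagger) = F(X)^\dagger$. Second,
\begin{equation}
\label{eq-fact}
\text{if } A, B \ge 0, \text{ then } \Tr(AB) \ge 0,
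\text{ with equality only if } AB = 0.
\end{equation}
Indeed, for $M = A^{1/2} B^{1/2}$ we have $\Tr(AB) = \Tr(M^\dagger M)$
and $AB = A^{1/2} M B^{1/2}$.

\begin{theorem}[Nayak and Sen]
\label{thm-main}
Let $E : \Lin(\C^p) \to \Lin(\C^q)$ and
$D : \Lin(\C^q) \to \Lin(\C^p)$ be CPTP maps with $DE(\rho) = \rho$
for every density matrix~$\rho$, and let $r = \lfloor q/p \rfloor$.
For some density matrix~$\omega$ on~$\C^r$ and some unitary~$U$
on~$\C^q$,
\begin{align*}
E(\rho) &= U (\rho \otimes \omega) U^\dagger
  && \text{for all } \rho \in \Lin(\C^p), \\
D(\sigma) &= \Tr_{\C^r} (U^\dagger \sigma U)
  && \text{for all } \sigma \text{ supported on the range of } E(\I).
\end{align*}
In particular, the second formula holds for every output~$\sigma$
of~$E$.
\end{theorem}

\begin{proof}
By linearity, $DE$ is the identity map. Define the dual map~$D^*$ by
$\Tr(D^*(X)\, Z) = \Tr(X\, D(Z))$. As $D$ preserves trace,
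$D^*(\I) = \I$. Let a subscript~$2$ indicate that a map is applied to
each block of a $2 \times 2$ block matrix; then $D_2^*$ is the dual
of~$D_2$. The maps $E_2$ and~$D_2$ are positive by hypothesis. So are
$D^*$ and~$D_2^*$, since the dual of any positive map~$F$ satisfies
$\bra{z} F^*(A) \ket{z} = \Tr(A\, F(\kb{z}{z})) \ge 0$ for $A \ge 0$.

\medskip\noindent\emph{The identity.}
For $X \in \Lin(\C^p)$ and a density matrix~$\rho$, consider the
positive semi-definite matrices
\begin{align*}
P &= \begin{pmatrix} -X^\dagger \\ \I \end{pmatrix}
     \begin{pmatrix} -X & \I \end{pmatrix}
   = \begin{pmatrix} X^\dagger X & -X^\dagger \\
                     -X & \I \end{pmatrix}, \\
Q &= \begin{pmatrix} \I \\ X \end{pmatrix} \rho
     \begin{pmatrix} \I & X^\dagger \end{pmatrix}
   = \begin{pmatrix} \rho & \rho X^\dagger \\
                     X \rho & X \rho X^\dagger \end{pmatrix}.
\end{align*}
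The factorizations show that $PQ = 0$. Hence
\[
\Tr\bigl(D_2^*(P)\, E_2(Q)\bigr)
  \;=\; \Tr\bigl(P\, D_2 E_2(Q)\bigr) \;=\; \Tr(PQ) \;=\; 0,
\]
and $D_2^*(P)\, E_2(Q) = 0$ by~\eqref{eq-fact}. The lower left block
of this product is $-D^*(X)\, E(\rho) + E(X\rho)$. By linearity
in~$\rho$,
\begin{equation}
\label{eq-key}
D^*(X)\, E(Y) \;=\; E(XY) \qquad \text{for all } X, Y \in \Lin(\C^p).
\end{equation}

\medskip\noindent\emph{The ancilla and the unitary.}
Let $\omega$ be the density matrix $E(\kb{1}{1})$, and let
$V_i = D^*(\kb{i}{1})$, so that $V_i^\dagger = D^*(\kb{1}{i})$.
Equation~\eqref{eq-key} gives $V_j\, \omega = E(\kb{j}{1})$, whose
adjoint is $\omega V_j^\dagger = E(\kb{1}{j})$. Further applications
of~\eqref{eq-key} give
\begin{align*}
V_i\, \omega\, V_j^\dagger
  &\;=\; V_i\, E(\kb{1}{j}) \;=\; E(\kb{i}{j}), \\
V_j^\dagger\, D^*(X)\, V_i\, \omega
  &\;=\; E\bigl(\kb{1}{j}\, X\, \kb{i}{1}\bigr)
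   \;=\; \bra{j} X \ket{i}\; \omega .
\end{align*}
The second line says that $V_j^\dagger D^*(X) V_i$ acts as the scalar
$\bra{j} X \ket{i}$ on the range~$\cS$ of~$\omega$. So if we define
$V : \C^p \otimes \cS \to \C^q$ by
$V(\ket{i} \otimes \ket{s}) = V_i \ket{s}$, the two lines yield, for
all $\rho$ and~$X$,
\begin{equation}
\label{eq-V}
V (\rho \otimes \omega) V^\dagger = E(\rho)
\qquad \text{and} \qquad
V^\dagger D^*(X)\, V = X \otimes \I_{\cS}.
\end{equation}
Taking $X = \I$ shows that $V$ is an isometry, and therefore
$\dim \cS \le r$. Identify the factor~$\cS$ with a subspace of~$\C^r$,
and extend~$V$ to a unitary~$U$ on~$\C^q$. The first equation
in~\eqref{eq-V} is now the formula for~$E$.

\medskip\noindent\emph{The inverse.}
Since $\omega$ is invertible on~$\cS$, the operator
$E(\I) = V(\I \otimes \omega)V^\dagger$ has the same range as~$V$. Any
$\sigma$ supported there equals $V Z V^\dagger$, where
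$Z = U^\dagger \sigma U \in \Lin(\C^p \otimes \cS)$. By~\eqref{eq-V},
for every~$X$,
\[
\Tr\bigl(X\, D(\sigma)\bigr)
  \;=\; \Tr\bigl(V^\dagger D^*(X)\, V Z\bigr)
  \;=\; \Tr\bigl((X \otimes \I)\, Z\bigr).
\]
Thus $D(\sigma)$ is the partial trace of~$Z$ over the ancilla.
\end{proof}

The choices in the proof are dictated by the conclusion. If $E$ has
the stated form, its output on the known pure state~$\ket{1}$ is a
copy of the ancilla. The operator $D^*(\kb{i}{1})$ changes the encoded
state from~$\ket{1}$ to~$\ket{i}$ and leaves that copy untouched.

The domain of the formula for~$D$ is left implicit in Ref.~\cite{NS}.
It cannot be taken to be all of $\Lin(\C^q)$, since the hypothesis
does not constrain~$D$ on states orthogonal to the outputs of~$E$. For
instance, let $E(\rho) = \rho \otimes \kb{1}{1}$ with $p = 2$ and
$q = 4$. Let $D$ measure the second qubit, return the first qubit on
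outcome~$1$, and return $\kb{1}{1}$ otherwise. Then $D$ inverts~$E$
and $D(\I) = \I + 2\kb{1}{1}$, whereas any unitary followed by the
partial trace sends $\I$ to~$2\I$.

Complete positivity entered only through $E_2$ and~$D_2$, so the same
proof applies when $E$ and~$D$ are $2$-positive and trace preserving.
(This extension can also be deduced from Busch's
classification~\cite{Busch}.) It is not enough for the two maps to be
merely positive. For $p = q \ge 2$, transposition is its own inverse,
but it reverses products and so is not a unitary conjugation.

\section{Perfect encryption of quantum states}
\label{sec-encryption}

In a one-way encryption scheme, the sender and the receiver share a
classical key that equals~$k$ with probability~$\lambda_k$. The sender
applies a CPTP map~$E_k$ to a $d$-dimensional message, and the
receiver recovers it exactly with a CPTP map~$D_k$. The scheme is
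\emph{perfect} if $\sum_k \lambda_k E_k(\rho)$ is the same
state~$\sigma$ for all messages~$\rho$.

Nayak and Sen~\cite[Theorem~3.4]{NS} bound the entropy of the key by
combining Theorem~\ref{thm-main} with a reduction to classical
messages and inequalities for von Neumann entropy. One may instead
bound each~$\lambda_k$ separately. The argument uses the standard
device of encrypting half of a maximally entangled
state~\cite{AMTW,NS,DD}, and we claim no novelty for it.

\begin{theorem}
In a perfect one-way encryption scheme for $d$-dimensional states,
$\lambda_k \le 1/d^2$ for every~$k$. In particular, for messages of
$n$ qubits the key has Shannon entropy at least~$2n$.
\end{theorem}

\begin{proof}
By linearity, $\sum_k \lambda_k E_k(Y) = \Tr(Y)\, \sigma$ for all~$Y$.
With $\ket{\phi} = d^{-1/2} \sum_i \ket{i} \otimes \ket{i}$, this
gives
\[
\sum_k \lambda_k\, (\id \otimes E_k)(\kb{\phi}{\phi})
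  \;=\; \frac{\I}{d} \otimes \sigma .
\]
Each term on the left is positive semi-definite, so each is at most
the right hand side. Applying $\id \otimes D_k$ to the $k$th of these
inequalities, we get
$\lambda_k \kb{\phi}{\phi} \le (\I/d) \otimes D_k(\sigma)$. Taking the
expectation in~$\ket{\phi}$ gives
$\lambda_k \le \Tr(D_k(\sigma))/d^2 = 1/d^2$. Hence
$\sum_k \lambda_k \log_2 (1/\lambda_k) \ge 2 \log_2 d$.
\end{proof}

\end{document}
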